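# INFERRING SPARSE GRAPHS FROM SMOOTH SIGNALS: A CORRECTED GUARANTEE WITH A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit Rabbat's error bounds for estimating a sparse graph Laplacian $L$, with $\|L\|_\infty\le\kappa$, from Gaussian signals whose covariance $L^++\sigma^2I$ is approximately sparse. The theorem is false as stated. Its estimator is inconsistent even for a single edge, and when $\kappa\sigma^2$ is large there are graph families on which no estimator attains its bounds. We give a short proof of a corrected theorem, in which the estimator discards small eigenvalues before inverting. If $\kappa\sigma^2\le 1/10$, the original bounds then hold with the original thresholds. Otherwise the second threshold and the bounds are multiplied by $10\kappa\sigma^2$. The required sample size remains logarithmic in the number of vertices, with a constant that depends on $\kappa$ as well as on the covariance parameters.

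## 1. INTRODUCTION

A common task in graph signal processing is to recover an unknown graph from signals that vary slowly over its edges. Rabbat [1] proposed a closed-form method for this task, modelled on the elementary estimators of Yang, Lozano and Ravikumar [2]. It thresholds the sample covariance, subtracts the noise, takes a pseudo-inverse, and thresholds again. Proposition 1 of [1] asserts an entrywise error of order $\sqrt{\log\max(p,n)/n}$ for $n$ signals on $p$ vertices. Its proof is deferred to a technical report, which we have not seen. We know of no other proof or earlier correction.

That proposition cannot be proved at full strength, because it is false. There are two independent reasons, both established in Sec. 6. First, the pseudo-inverse is applied near a singular matrix, where it is discontinuous. Second, the asserted error stays bounded as the noise variance grows, which no estimator can achieve.

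We therefore prove a corrected statement under the same model and assumptions (Sec. 5). It departs from the original in three ways:

- The pseudo-inverse is truncated.
- The second threshold and the error bounds carry a factor $\max(1,10\kappa\sigma^2)$.
- The sample-size constant depends on the degree bound $\kappa$.

The counterexamples show that neither of the first two changes can be omitted. We do not know whether the third is needed for this estimator, but a linear-programming variant avoids it (Sec. 7).

The proof rests on one observation. A truncated pseudo-inverse is the average of a resolvent over a circle, and for a Laplacian a geometric series bounds that resolvent. Beyond linear algebra, the proof uses only the chi-square tail bound.

## 2. PROBLEM FORMULATION

Let $L$ be the Laplacian of an undirected graph with non-negative weights on $p\ge2$ vertices. The graph need not be connected. Write $L^+$ for the pseudo-inverse of $L$. We observe i.i.d. signals
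$$x^{(1)},\dots,x^{(n)}\sim\mathcal N(0,\Sigma),\qquad \Sigma=L^++\sigma^2I,$$
where $\sigma^2>0$ is known, and we put $S=\frac1n\sum_{l}x^{(l)}(x^{(l)})^{\mathsf T}$.

**Problem 1.** *Estimate $L$ from these signals, allowing $n<p$.*

For a real or complex matrix, $\|\cdot\|_\infty$ is the largest absolute row sum, which is submultiplicative, and $\|\cdot\|_{\max}$ is the largest absolute entry. The triangle inequality gives
$$\|FGH\|_{\max}\le\|F\|_\infty\,\|G\|_{\max}\,\|H^{\mathsf T}\|_\infty. \tag{1}$$
As in [1], $\|\cdot\|_{\infty,\mathrm{off}}$ and $\|\cdot\|_{1,\mathrm{off}}$ are the maximum and the sum of the absolute off-diagonal entries.

Let $P=I-LL^+$ be the orthogonal projection onto $\ker L$. It averages a signal over each connected component, so $\|P\|_\infty=1$.

## 3. EARLIER ESTIMATORS

Likelihood-based Laplacian estimators for connected graphs are analysed by Ying *et al.* [3] and Pavez [4]. Kjellson *et al.* [5] give a non-iterative estimator for connected graphs with $\sigma^2=0$, and leave its statistical analysis open.

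Let $T_t(y)=\operatorname{sign}(y)\max(|y|-t,0)$ be soft thresholding, applied entrywise to matrices. Yang *et al.* [2] estimate a sparse invertible precision matrix by thresholding $S$, inverting, and thresholding again. Rabbat [1] adapts this scheme to Problem 1. Given thresholds $\nu,\gamma>0$, he computes
$$B=(T_\nu(S)-\sigma^2I)^+ \tag{2}$$
and returns
$$\widehat L_{ij}=\min\{T_\gamma(B_{ij}),0\}\quad(i\ne j),\qquad \widehat L_{ii}=-\sum_{j\ne i}\widehat L_{ij}. \tag{3}$$

The difficulty lies in (2). The matrix being inverted estimates $L^+$, which is always singular. Sampling error moves its zero eigenvalues slightly, and (2) then takes their reciprocals. This instability of the pseudo-inverse under a change of rank is classical [6].

## 4. A CLOSED-FORM ESTIMATOR

We use the standard remedy of spectral truncation [7]. For a real symmetric matrix with orthonormal eigendecomposition $M=\sum_j\mu_ju_ju_j^{\mathsf T}$, and for $r>0$, define
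$$M^+_r=\sum_{j:\,|\mu_j|>r}\mu_j^{-1}u_ju_j^{\mathsf T}.$$
Given a bound $\kappa\ge\|L\|_\infty$, the estimator has two steps.

1. Compute $B=(T_\nu(S)-\sigma^2I)^+_r$ with $r=1/(2\kappa)$.
2. Form $\widehat L$ by (3).

The cost is still one eigendecomposition. No additional prior knowledge is needed, since the threshold $\gamma$ in [1] already involves $\kappa$.

## 5. THEORETICAL GUARANTEES

We work under the assumptions of [1].

**A 1.** *The number of non-zero off-diagonal entries of $L$ is $k$.*

**A 2.** *$\|L\|_\infty\le\kappa$, where $\kappa>0$.*

**A 3.** *$\max_i\Sigma_{ii}\le D$, and $\max_i\sum_j|\Sigma_{ij}|^q\le C_q$ for some $0\le q<1$, with the convention $0^0=0$.*

The formula for the norm in A2 is printed in [1] with "min" in place of "max". The accompanying text, which identifies it with twice the largest degree, confirms our reading.

Throughout, we use the parameters of [1]:
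$$p'=\max(p,n),\qquad a=16\sqrt{10}\,\max_i\Sigma_{ii},\qquad \nu=a\sqrt{\frac{\log p'}{n}},\qquad \gamma_0=\frac{4\kappa\nu}{\sigma^2}.$$
Proposition 1 of [1] asserts that under A1–A3, if $n>C_1\log p'$, then the estimator (2)–(3) with $\gamma=\gamma_0$ satisfies
$$\|L-\widehat L\|_{\infty,\mathrm{off}}\le\frac{8a\kappa}{\sigma^2}\sqrt{\frac{\log p'}{n}},\qquad \|L-\widehat L\|_{1,\mathrm{off}}\le\frac{32a\kappa}{\sigma^2}\,k\sqrt{\frac{\log p'}{n}} \tag{4}$$
with probability at least $1-C_2\exp(-C_3\log p')$. The right-hand sides in (4) equal $2\gamma_0$ and $8k\gamma_0$. The corrected statement is as follows.

**Proposition 1.** *Assume A1–A3, and let $\widehat L$ be the estimator of Sec. 4 with any $\gamma\ge40\kappa^2\nu$. Suppose that $n>C_1\log p'$, where*
$$C_1=\max\big\{160,\ 4000\,D^2(8\kappa C_q)^{2/(1-q)}\big\}.$$
*Then, with probability at least $1-2\exp(-18\log p')$, every edge of $\widehat L$ is an edge of $L$, and*
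$$\|L-\widehat L\|_{\infty,\mathrm{off}}\le2\gamma,\qquad \|L-\widehat L\|_{1,\mathrm{off}}\le2k\gamma. \tag{5}$$
*The choice $\gamma=\max(1,10\kappa\sigma^2)\,\gamma_0$ is always allowed. In particular, if $\kappa\sigma^2\le1/10$, then $\gamma=\gamma_0$ gives (4), with $32$ improved to $8$.*

We need two deterministic lemmas. The first is the familiar shrinkage property of soft thresholding [8], and it handles both thresholding steps.

**Lemma 1.** *If $|y-x|\le\delta\le t$, then $T_t(y)$ lies between $0$ and $x$, and $|T_t(y)-x|\le\min(|x|,\,t+\delta)$.*

*Proof.* The number $T_t(y)$ is the point of $[y-t,y+t]$ nearest to $0$. This interval contains $x$, so $T_t(y)$ lies between $0$ and $x$. Also $|T_t(y)-x|\le|T_t(y)-y|+|y-x|\le t+\delta$. ∎

The second lemma shows that truncated inversion is stable entry by entry. Integrating the resolvent is a classical perturbation technique [9], which Tran and Vishnoi [10] apply to low-rank inverses in the spectral norm. Here the identity $\|P\|_\infty=1$ makes it work entrywise, with no dependence on $p$.

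**Lemma 2.** *Assume A2 and let $r=1/(2\kappa)$. If $E$ is real symmetric and $\|E\|_\infty\le1/(8\kappa)$, then*
$$\|(L^++E)^+_r-L\|_{\max}\le32\kappa^2\|E\|_{\max}.$$

*Proof.* Let $z\in\mathbb C$ with $|z|=r$. The eigenvalues of $L$ lie in $[0,\kappa]$, and checking on each eigenvector gives
$$R(z):=(L^+-zI)^{-1}=-\frac Pz+\sum_{m\ge0}z^mL^{m+1}. \tag{6}$$
Hence $\|R\|_\infty\le2\kappa+2\kappa=4\kappa$ and $\|RE\|_\infty\le\frac12$. It follows that
$$\widetilde R(z):=(L^++E-zI)^{-1}=(I+RE)^{-1}R$$
exists and satisfies $\|\widetilde R\|_\infty\le8\kappa$. Since $\widetilde R-R=-\widetilde RER$ and $R^{\mathsf T}=R$, inequality (1) gives
$$\|\widetilde R(z)-R(z)\|_{\max}\le32\kappa^2\|E\|_{\max}. \tag{7}$$

Now average uniformly over the circle $|z|=r$, where every non-zero integer power of $z$ has mean zero. By (6), the mean of $R$ is $L$. Expanding in a geometric series, the mean of $(\mu-z)^{-1}$ is $1/\mu$ if $|\mu|>r$ and $0$ if $|\mu|<r$. No eigenvalue of $L^++E$ lies on the circle, because $\widetilde R$ exists there. So the mean of $\widetilde R$ is $(L^++E)^+_r$, and averaging (7) proves the lemma. ∎

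*Proof of Proposition 1.* As in [2], we follow the error through the stages of the estimator.

*Sampling.* We use the tail bound $\Pr(|\chi^2_n/n-1|\ge s)\le2e^{-ns^2/8}$ for $0<s<1$ [11, Example 2.11], with $s=\sqrt{160\log p'/n}$. For each fixed $v\neq0$, the ratio $v^{\mathsf T}Sv/v^{\mathsf T}\Sigma v$ is distributed as $\chi_n^2/n$. Thus, except with probability $2p^2(p')^{-20}\le2(p')^{-18}$,
$$|v^{\mathsf T}(S-\Sigma)v|\le s\,v^{\mathsf T}\Sigma v$$
holds for all $p^2$ vectors $e_i$ and $e_i\pm e_j$ with $i<j$. Subtracting the quadratic forms at $e_i+e_j$ and $e_i-e_j$ gives $4|S_{ij}-\Sigma_{ij}|\le2s(\Sigma_{ii}+\Sigma_{jj})$, and the vectors $e_i$ cover the diagonal. Therefore
$$\|S-\Sigma\|_{\max}\le s\max_i\Sigma_{ii}=\nu/4. \tag{8}$$
This step used only $n>160\log p'$. The rest of the proof is deterministic given (8).

*First threshold and inversion.* Let $E=T_\nu(S)-\Sigma$, so that $B=(L^++E)^+_r$. Lemma 1 gives
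$$|E_{ij}|\le\min(|\Sigma_{ij}|,\,5\nu/4)\le|\Sigma_{ij}|^q(5\nu/4)^{1-q}, \tag{9}$$
a standard estimate in covariance thresholding (cf. [12]). Since $(5\nu/4)^2\le4000D^2\log p'/n$, summing (9) along a row and using the value of $C_1$ yields
$$\|E\|_\infty\le C_q(5\nu/4)^{1-q}\le\frac1{8\kappa}.$$
Lemma 2 now gives $\|B-L\|_{\max}\le32\kappa^2\cdot5\nu/4\le\gamma$.

*Second threshold.* Let $i\ne j$. By Lemma 1, $T_\gamma(B_{ij})$ lies between $L_{ij}\le0$ and $0$. It therefore equals $\widehat L_{ij}$, and
$$|\widehat L_{ij}-L_{ij}|\le\min(|L_{ij}|,\,2\gamma).$$
The error is at most $2\gamma$ at the $k$ non-zero off-diagonal entries of $L$, and it vanishes at the others. This proves (5) and the claim about edges. The final assertions follow from $40\kappa^2\nu=10\kappa\sigma^2\gamma_0$. ∎

## 6. COUNTEREXAMPLES

Both examples are perfect matchings, with edges $\{2j-1,2j\}$ of weight $w_j\in[\frac12,1]$. The matrices $L$ and $L^+$ are block diagonal, with respective blocks
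$$w_jK\quad\text{and}\quad\frac{K}{4w_j},\qquad\text{where } K=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Thus A1–A3 hold with $k=p$, $\kappa=2$, $D=\sigma^2+\frac12$, $q=0$ and $C_q=2$.

The first example shows that the untruncated estimator fails at every noise level.

**Proposition 2.** *Fix $\sigma^2>0$. Let $L$ be the unit-weight perfect matching on an even number $p=p(n)$ of vertices, where $\log p=o(n)$; for instance, $p=2$. For all large $n$, with probability at least $1-2(p')^{-18}$, the estimator (2)–(3) with $\gamma=\gamma_0$ satisfies*
$$\|L-\widehat L\|_{\infty,\mathrm{off}}\ge1,\qquad\|L-\widehat L\|_{1,\mathrm{off}}\ge k.$$

*Proof.* Both $\nu$ and $\gamma_0$ tend to $0$. Work on the event (8). By (9), $M=T_\nu(S)-\sigma^2I$ is block diagonal, and each block is entrywise within $5\nu/4$ of $K/4$. For large $n$ we have $S_{11},S_{22}>\nu$ and $S_{12}<-\nu$, so the first block has determinant
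$$\Delta=(S_{11}-\nu-\sigma^2)(S_{22}-\nu-\sigma^2)-(S_{12}+\nu)^2.$$
This is a non-zero polynomial in $(S_{11},S_{12},S_{22})$, a triple which has a Wishart density for $n\ge2$. Hence $\Delta\ne0$ almost surely. The same holds for every block, so $B=M^{-1}$ and $B_{12}=-M_{12}/\Delta$.

Since $\det K=0$, we have $\Delta=O(\nu)$, while $M_{12}=-\frac14+O(\nu)$, with absolute implied constants. So $|B_{12}|\ge2+\gamma_0$ for large $n$. If $B_{12}>0$ then $\widehat L_{12}=0$, and otherwise $\widehat L_{12}\le-2$. As $L_{12}=-1$, the error is at least $1$ in either case. The argument applies to all blocks simultaneously. ∎

Since $\gamma_0\to0$, both bounds in (4) fail with probability tending to one. This refutes Proposition 1 of [1] for every choice of positive constants $C_1,C_2,C_3$, even if they may depend on $\kappa$ and $\sigma^2$.

The second example shows that no change of estimator can rescue (4) for all $\sigma^2$.

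**Proposition 3.** *Fix $\sigma^2>0$, and let $n=p$ be even and sufficiently large. There is a family of matchings as above, all with the same value of $a$, such that every estimator $\widetilde L$ satisfies*
$$\Pr\left(\|L-\widetilde L\|_{\infty,\mathrm{off}}\ge\frac{\sigma^2}2\sqrt{\frac{\log p}{n}}\right)\ge\frac12$$
*for some $L$ in the family.*

*Proof.* Let $m=p/2$ and $\varepsilon=\sigma^2\sqrt{\log p/n}$, which is at most $\frac12$ for large $p$. Let $L_0$ be the unit-weight matching. The family is $L_1,\dots,L_m$, where $L_j$ is obtained by lowering the $j$th weight to $1-\varepsilon$. Write $Q_j$ for the law of the sample under $L_j$.

The covariances under $L_j$ and $L_0$ share an eigenbasis and differ in one eigenvalue, by the ratio
$$1+t=\frac{\sigma^2+\frac1{2(1-\varepsilon)}}{\sigma^2+\frac12},\qquad 0\le t\le\frac{\varepsilon}{\sigma^2}.$$
Hence
$$\mathrm{KL}(Q_j\|Q_0)=\frac n2\big(t-\log(1+t)\big)\le\frac{nt^2}4\le\frac{\log p}4.$$
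Fano's inequality [11, Sec. 15.3], with the mutual information bounded by the divergence from $Q_0$, states that every rule $\psi$ for guessing $j$ satisfies
$$\frac1m\sum_{j=1}^mQ_j(\psi=j)\le\frac{\max_j\mathrm{KL}(Q_j\|Q_0)+\log2}{\log m}.$$
The right-hand side is below $\frac12$ for large $p$. The matrices $L_j$ are at mutual distance $\varepsilon$ in $\|\cdot\|_{\infty,\mathrm{off}}$. So the rule that picks the one nearest to $\widetilde L$ is correct whenever the error is below $\varepsilon/2$. For some $j$, that event therefore has probability below $\frac12$. ∎

On this family, the first bound in (4) is at most $256\sqrt{10}\,\big(1+\frac1{2\sigma^2}\big)\sqrt{\log p/n}$. For $\sigma^2=2000$ this is less than $810\sqrt{\log p/n}$, while Proposition 3 forces an error of $1000\sqrt{\log p/n}$. For $\sigma^2\ge1$, the first bound in (5) with $\gamma=40\kappa^2\nu$ matches Proposition 3 up to an absolute constant.

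## 7. A VARIANT WITH ABSOLUTE CONSTANTS

If we give up the closed form, we can remove both A3 and the dependence of $C_1$ on $\kappa$. The construction adapts the CLIME estimator of Cai, Liu and Luo [13] to an unknown kernel.

Put $\widehat A=S-\sigma^2I$ and $\delta=\nu/4$. By linear programming, find real $p\times p$ matrices $F,Y,Z$ such that
$$\|F^{\mathsf T}\|_\infty\le\kappa,\qquad\|Y^{\mathsf T}\|_\infty\le\kappa^2,\qquad\|Z^{\mathsf T}\|_\infty\le1,$$
$$\|\widehat AF+Z-I\|_{\max}\le\kappa\delta,\qquad\|\widehat AY-F\|_{\max}\le\kappa^2\delta,\qquad\|\widehat AZ\|_{\max}\le\delta. \tag{10}$$
Set $B=(F+F^{\mathsf T})/2$, or $B=0$ if there is no solution, and form $\widehat L$ by (3).

**Proposition 4.** *Assume A1 and A2. If $n>160\log p'$ and $\gamma\ge\frac32\kappa^2\nu$, then this estimator satisfies (5) with probability at least $1-2(p')^{-18}$. In particular, if $\kappa\sigma^2\le8/3$, then $\gamma=\gamma_0$ gives (4).*

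*Proof.* On the event (8) we have $\|\widehat A-L^+\|_{\max}\le\delta$. By (1), the triple $(L,L^2,P)$ is then feasible. Also by (1), for any feasible triple, replacing $\widehat A$ by $L^+$ at most doubles the bounds in (10). The relations $LL^+=I-P$, $L^2L^+=L$ and $PL^+=0$ give the following analogue of Wedin's decomposition [6]:
$$F-L=L(L^+F+Z-I)-P(L^+Y-F)-L^2(L^+Z).$$
Each of the three terms has entries of size at most $2\kappa^2\delta$. Hence $\|B-L\|_{\max}\le6\kappa^2\delta\le\gamma$, and the last step in the proof of Proposition 1 applies. ∎

## 8. DISCUSSION

The guarantee in [1] fails as printed, but under A1–A3 its rate in $n$, $p$ and $k$ survives once the pseudo-inverse is truncated. The corrected proof needs no covariance-thresholding theorem, no analysis of a convex program, and no identification of the connected components. One scalar inequality controls both thresholds, and one average over a circle controls the inversion.

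Two questions remain. We do not know whether the closed-form estimator admits a sample-size constant independent of $\kappa$. Also, as in [1], the tuning uses $\sigma^2$, $\kappa$ and $\max_i\Sigma_{ii}$, and it would be useful to have guarantees when these are chosen from the data.
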